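# Two Dichotomy Theorems for Allen's Algebra with Metric Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen's interval algebra has eighteen maximal tractable subclasses. One of them, the ORD-Horn algebra, stays tractable with arbitrary *Horn DLRs* on interval endpoints. We show that each of the other seventeen, combined with any set of relations defined by Horn DLRs, is either tractable or NP-complete. It is tractable if every satisfiable instance has a *flat* model, one that uses only the basic relations belonging to the subclass. Otherwise it is NP-hard, even when the added relations are completely arbitrary. We prove a second dichotomy for *all* subclasses of Allen's algebra. It covers every Horn DLR language that contains the difference constraints on starting points and does not depend on the origin or the unit of time. For the maximal subclasses and finitely many types of linear inequalities with free right-hand sides, we list the tractable cases explicitly.

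## 1. Introduction

Temporal knowledge is usually partly qualitative and partly numerical. For the qualitative part, the standard formalism is the interval algebra of Allen (1983), which has exactly eighteen maximal tractable subclasses (Krokhin, Jeavons and Jonsson, 2003). For the numerical part, most tractable formalisms are covered by *Horn disjunctive linear relations*, or Horn DLRs (Jonsson and Bäckström, 1998; Koubarakis, 2001). We ask when the two can be used together.

The ORD-Horn algebra (Nebel and Bürckert, 1995) causes no difficulty, since Horn DLRs express it. Drakengren and Jonsson (1997) found eight other maximal subclasses which admit Horn DLRs on starting points only, or on ending points only. They asked whether durations can be constrained too, and whether the remaining nine subclasses admit any metric information at all. Krokhin, Jeavons and Jonsson (2004) later classified all subclasses combined with Horn DLRs on durations alone.

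In these results the metric language is fixed in advance. Other classifications allow general relations, but assume that all basic interval relations are present (Bodirsky et al., 2024), or that all of linear programming is (Bodirsky, Jonsson and von Oertzen, 2012). Under either assumption, Allen relations outside ORD-Horn are intractable.

Here the metric language varies. It may mix starting points, ending points and durations in relations of any arity. We prove the following.

1. Each of the seventeen maximal subclasses other than ORD-Horn, with any set of Horn DLR relations, is tractable or NP-complete. One condition, flatness, separates the cases (Theorem 3.6).
2. The same condition classifies all subclasses not contained in ORD-Horn, provided that the Horn DLR language contains the difference constraints on starting points and is independent of origin and unit (Theorem 3.7). The main step uses Gallai's theorem from Ramsey theory.
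3. For the maximal subclasses and finitely many types of linear inequalities with free right-hand sides, flatness is an explicit condition on the coefficients (Theorem 7.2). In particular, the nine subclasses above do admit metric time.

Sections 2 and 3 give the definitions, the algorithm and the two dichotomy theorems. Section 4 proves the algorithm correct, and Sections 5 and 6 prove hardness in the remaining cases. Section 7 treats linear inequalities. Sections 8 and 9 discuss the limits of the results and conclude.

## 2. Allen's Interval Algebra

An interval is a pair $x=\langle x^-,x^+\rangle$ of reals with $x^-<x^+$. Its *duration* is $|x|=x^+-x^-$. The thirteen *basic relations* are equality ($\equiv$), the six relations of Table 1, and their converses. The converse of $b$ is written $b^\smile$, and that of $\prec$ is written $\succ$.

| Relation | Endpoints | Relation | Endpoints |
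|---|---|---|---|
| $x\prec y$ | $x^+<y^-$ | $x\ \mathsf d\ y$ | $y^-<x^-,\ x^+<y^+$ |
| $x\ \mathsf m\ y$ | $x^+=y^-$ | $x\ \mathsf s\ y$ | $x^-=y^-,\ x^+<y^+$ |
| $x\ \mathsf o\ y$ | $x^-<y^-<x^+<y^+$ | $x\ \mathsf f\ y$ | $y^-<x^-,\ x^+=y^+$ |

Table 1: Basic relations.

An *Allen relation* is a set of basic relations, read as a disjunction, and $\mathcal A$ is the set of all Allen relations. For example, $r_<=(\prec\ \mathsf m\ \mathsf o\ \mathsf f^\smile\ \mathsf d^\smile)$ says that $x^-<y^-$. We write $\mathcal H$ for the ORD-Horn algebra.

**Definition 2.1 (The seventeen algebras, Base)**
Each map $\rho$ below acts on basic relations, fixes $\equiv$, commutes with converse and is idempotent. It defines the algebra $\{r\in\mathcal A\mid\rho(r)\subseteq r\}$. The image of $\rho$ is called the *base* of that algebra.

- For $S(\succ)$, $S(\mathsf o^\smile)$ and $S(\mathsf d)$, the map fixes $\mathsf s$ and sends all of $r_<$ to $\prec$, $\mathsf o$ and $\mathsf d^\smile$, respectively. The base of $S(b)$ is $(\equiv\ \mathsf s\ \mathsf s^\smile\ b\ b^\smile)$.
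- For $S^*$, the map sends $r_<$ to $\mathsf f^\smile$ and $\mathsf s$ to $\equiv$. The base is $(\equiv\ \mathsf f\ \mathsf f^\smile)$.
- For $A_1,\dots,A_4$, order the intervals lexicographically by $(-x^-,x^+)$, $(x^-,x^+)$, $(x^+,-x^-)$ and $(x^+,x^-)$, respectively. The map sends $c$ to $\mathsf s$ if $x\,c\,y$ implies that $x$ comes before $y$ in this order. The base is $(\equiv\ \mathsf s\ \mathsf s^\smile)$.
- For $A_\equiv$, the map sends everything to $\equiv$.

Reversing time in the first eight algebras gives eight more. □

**Proposition 2.2** The maximal tractable subclasses of $\mathcal A$ are $\mathcal H$ and the seventeen algebras above (assuming P ≠ NP). If $r\notin\mathcal H$, then $r$, possibly replaced by its converse, has one of the following types.

1. $\mathsf d\notin r$, and $r$ intersects both $(\mathsf o\ \mathsf s)$ and $(\mathsf o^\smile\ \mathsf f)$.
2. $r\cap(\prec\ \mathsf m\ \mathsf o)=\emptyset$, and $r$ intersects both $(\mathsf d\ \mathsf s)$ and $(\mathsf d^\smile\ \mathsf f^\smile)$.
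3. $\mathsf o\notin r$, and $r$ intersects $(\prec\ \mathsf m)$ without being contained in it.

**Proof:** This restates the description of the eighteen algebras by Krokhin et al. (2003). Their version of type 2 has $\mathsf o\notin r$ as its first condition. The additional relations which that allows have type 3. □

## 3. Qualitative and Metric Time

**Definition 3.1 (Horn relation)**
A *Horn DLR* is a disjunction of linear relations ($<,\le,=,\ne,\ge,>$) with rational coefficients, in which all disjuncts but at most one use $\ne$. A relation on intervals, of any arity, is *Horn* if a finite conjunction of Horn DLRs on the endpoints of its arguments defines it. □

**Proposition 3.2** Let $H$ be a finite set of Horn DLRs.

1. Satisfiability of $H$ can be decided in polynomial time. Moreover, all relations in $\mathcal H$ are Horn.
2. The solution set of $H$ has convex closure.
3. If $H$ is satisfiable, and consistent with each of finitely many disequalities between variables, then it is consistent with all of them together.

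**Proof:** See Jonsson and Bäckström (1998) for the first part. The others follow from Lemma 5.8 and Theorem 5.9 of Drakengren and Jonsson (1997). □

A *language* $\Gamma$ is a set of relations on intervals. An *instance* is a finite set of constraints, each applying a relation of $\Gamma$ to interval variables, not necessarily distinct. A *model* is an assignment of intervals that satisfies the constraints, and $SAT(\Gamma)$ asks whether a model exists.

Horn relations are given in the input by their formulae. Our polynomial bounds hold for the whole language, and our hardness proofs use finitely many of its relations. A language of Allen and Horn relations always gives a problem in NP: guess one disjunct of each disjunction and solve the resulting linear system.

**Definition 3.3 (Flat)**
Let $B$ be a base. A model is *$B$-flat* if any two of its intervals stand in a basic relation from $B$. A language is *$B$-flat* if each of its satisfiable instances has a $B$-flat model. □

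**Definition 3.4 (Coordinate-free)**
A language is *coordinate-free* if each of its relations is invariant under all shifts $t\mapsto t+c$ of the time line, and the set of relations is closed under the scalings $t\mapsto at$ for rational $a>0$. We write $\mathcal D$ for the coordinate-free language of all relations $x^--y^-\le c$ with $c\in\mathbb Q$. □

One algorithm handles all the flat cases. Its parameter is one of the seventeen algebras, with map $\rho$ and base $B$.

**Algorithm 3.5**

**input** An instance $Q$ of $X\cup\Delta$, where $X\subseteq\mathcal A$ and $\Delta$ consists of Horn relations

1. **for** each constraint $x\,r\,y$ of $Q$ with $r\in X$
2. &emsp;**if** $|B|\le3$ **then** replace $r$ by $r\cap B$
3. &emsp;**else** replace $r$ by $\rho^{-1}(r)=\{c\mid\rho(c)\in r\}$
4. **if** the resulting instance is satisfiable **then accept else reject** □

The main results follow.

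**Theorem 3.6** Let $\mathcal S$ be one of the seventeen algebras, with base $B$, and let $\Delta$ be any language.

1. If $\mathcal S\cup\Delta$ is not $B$-flat, then $SAT(\mathcal S\cup\Delta)$ is NP-hard.
2. If $\mathcal S\cup\Delta$ is $B$-flat and $\Delta$ consists of Horn relations, then $SAT(\mathcal S\cup\Delta)$ is in P.

**Theorem 3.7** Let $X$ be any subset of $\mathcal A$, and let $\Delta\supseteq\mathcal D$ be a coordinate-free language of Horn relations. Then $SAT(X\cup\Delta)$ is in P if

1. $X\subseteq\mathcal H$, or
2. $X\cup\Delta$ is $B$-flat, where $B$ is the base of $S(\succ)$, $S(\mathsf o^\smile)$, $S(\mathsf d)$ or $S^*$. In this case $X$ is contained in that algebra.

In all other cases the problem is NP-complete. Adding arbitrary Horn DLRs on starting points does not change the complexity.

Reversing time gives the corresponding theorem for ending points.

**Example 3.8** Combine $S(\succ)$ with all Horn DLRs on starting points and all Horn DLRs on durations that have no constant terms, such as $|x|=2|y|+|z|$. For small $\varepsilon>0$, the map $x\mapsto\langle x^-,x^-+\varepsilon|x|\rangle$ turns a model into a flat model. So this language is tractable. If we add $|x|\ge1$, we can force two intervals with different starting points to intersect, and the problem becomes NP-complete. □

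## 4. Correctness of the Algorithm

**Lemma 4.1** Let $X\subseteq\mathcal A$, let $\Delta$ consist of Horn relations, and let $\Gamma=X\cup\Delta$ be $B$-flat. Suppose that $|B|\le3$, or that $B$ is the base of $S(b)$ and $\Gamma$ contains $S(b)$ or $\mathcal D$. Then Algorithm 3.5 decides $SAT(\Gamma)$ in polynomial time.

**Proof:** A $B$-flat model of $Q$ satisfies the new instance, since $\rho$ fixes $B$. So satisfiable instances are accepted.

Let $|B|\le3$. Then $r\cap B$ equates one pair of endpoints and compares the other pair, so it is Horn. Since $r\cap B\subseteq r$, accepted instances are satisfiable.

Now let $B$ be the base of $S(b)$. The relation $\rho^{-1}(r)$ has the form
$$(x^-\,R\,y^-)\wedge(x^-\ne y^-\vee x^+\,R'\,y^+),$$
where $R$ and $R'$ are subsets of $\{<,=,>\}$. So it is Horn. Suppose that the new instance has a model $M$, which we may take to be rational.

Delete from $Q$ all $X$-constraints between variables whose starting points differ in $M$. Using $S(b)$ or $\mathcal D$, add constraints that hold in $M$ and fix the order of all starting points. The result is a $\Gamma$-instance. It is satisfied by $M$, because $\rho$ fixes $\equiv$, $\mathsf s$ and $\mathsf s^\smile$. So it has a $B$-flat model $M'$.

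If the variables of a deleted constraint $x\,r\,y$ stand in the basic relation $c$ in $M$, then they stand in $\rho(c)\in r$ in $M'$. Hence $M'$ satisfies $Q$. □

With its mirror image, this proves the second part of Theorem 3.6.

## 5. Extensions of the Maximal Subclasses

We first show that a single constraint outside the base is enough for hardness.

**Lemma 5.1** Let $\mathcal S$ be one of the seventeen algebras, and let $c$ be a basic relation outside its base. Given an $\mathcal S$-instance and variables $u,v$, it is NP-hard to decide whether some model satisfies $u\,c\,v$.

**Proof:** By reversing time and exchanging $u$ and $v$, we may assume one of two things. Either $\mathcal S=S(b)$ and $u^-<v^-$, or $\mathcal S$ contains every relation that includes $e=(\equiv\ \mathsf f\ \mathsf f^\smile)$ and $u^+>v^+$. Note that $e$ expresses equality of ending points.

We introduce variables $g,h$ as in Table 2.

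| $\mathcal S$ | $c$ | Constraints |
|---|---|---|
| $S(\succ)$ | $\mathsf m,\mathsf o,\mathsf f^\smile,\mathsf d^\smile$ | $g=u$, $\ u\,(\prec\ \mathsf d^\smile)\,h$, $\ h\,r_<\,v$ |
| $S(\mathsf o^\smile)$ | $\prec,\mathsf m$ | $h=u$, $\ g\,r_<\,u$, $\ g\,(\mathsf o\ \mathsf d^\smile)\,v$ |
| $S(\mathsf o^\smile)$ | $\mathsf f^\smile,\mathsf d^\smile$ | $h=v$, $\ u\ \mathsf s\ g$ |
| $S(\mathsf d)$ | $\prec,\mathsf m,\mathsf o,\mathsf f^\smile$ | $g=u$, $\ v\ \mathsf s\ h$ |
| others | any with $u^+>v^+$ | $g\,e\,u$, $\ h\,e\,v$, $\ g\,(e\cup(\mathsf d^\smile))\,h$ |

Table 2: The auxiliary intervals $g$ and $h$.

In every row, each pair with $u\,c\,v$ extends to a model, and all such models have $g^-<h^-$. They have $g^+<h^+$ for $S(\mathsf d)$, and $g^+>h^+$ otherwise. Define the Allen relation $q$ by
$$x\,q\,y\iff(x^-<y^-\rightarrow x^+\le y^+),$$
with $\ge$ in place of $\le$ for $S(\mathsf d)$. It includes the base, so $q\in\mathcal S$.

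Next, we can express $x^-=y^-$, $x^-<y^-$ and $x^-\ne y^-$ for variables that start no later than $h$. In $S(b)$ these relations are present. In the last row, give each variable $x$ two companions $x',x''$ with $x'\,e\,g$ and $x''\,e\,h$, and put $e\cup(\mathsf s\ \mathsf s^\smile)$ on all three pairs among $x,x',x''$. The companions end at different points, so they start together. At least one of them does not end with $x$, so $x$ starts with them. A comparison $r$ of starting points is now expressed by $x'\,(r\cup e)\,y''$.

We reduce from the following problem: given triples of distinct elements, find a linear order in which none of the triples is increasing. It is NP-hard, since BETWEENNESS is (Opatrny, 1979), and a betweenness constraint forbids four arrangements of a triple.

Take one variable for each element. Require their starting points to be distinct and to lie strictly between $g^-$ and $h^-$. For each triple $(a_1,a_2,a_3)$, add fresh variables $z_i$ with $z_i^-=a_i^-$, and the chain
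$$g\ q\ z_1\ q\ z_2\ q\ z_3\ q\ h.$$
If $a_1^-<a_2^-<a_3^-$, the chain contradicts the order of $g^+$ and $h^+$. So a model gives a valid order.

Conversely, place the starting points in a valid order between $g^-$ and $\min(g^+,h^-)$. Each triple has an index $i$ with $z_i^->z_{i+1}^-$. Let $z_1,\dots,z_i$ end at $g^+$, and let the others end at $h^+$. In each link of the chain, either the ending points are equal or the starting points decrease. So $q$ holds. □

**Corollary 5.2** For each of the seventeen algebras $\mathcal S$, it is coNP-complete to decide whether an $\mathcal S$-instance entails a given $\mathcal S$-constraint.

**Proof:** The complement of $(c)$ includes the base, so it lies in $\mathcal S$. Apply Lemma 5.1. □

The remaining step resembles the passage to a core in the study of alien constraints (Jonsson, Lagerkvist and Osipov, 2024).

**Proof of Theorem 3.6, first part:** Take a satisfiable instance with no $B$-flat model. Choose a model $M$ with as many pairs of variables related within $B$ as possible. For each such pair, add its basic relation as a constraint. Choose a pair $u,v$ whose basic relation $c$ in $M$ is outside $B$, and add $u\,(c\ \rho(c))\,v$. All added relations lie in $\mathcal S$.

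The resulting instance $G$ is satisfied by $M$. Every model of $G$ has $u\,c\,v$, since otherwise it would have more pairs within $B$ than $M$ has.

Given an instance $Q$ as in Lemma 5.1, join it to $G$ at $u$ and $v$. A model of the union gives a model of $Q$ with $u\,c\,v$. Conversely, given such a model of $Q$, an increasing bijection of $\mathbb R$ moves $u,v$ to their positions in $M$ and preserves all Allen relations. Together with $M$, this satisfies the union. □

## 6. Arbitrary Subclasses

Throughout this section, $\Gamma=X\cup\Delta$ is as in Theorem 3.7.

The set of models of an instance is *semilinear*, that is, a finite union of sets defined by strict and non-strict rational linear inequalities. So are its projections. In particular, we may always choose rational models. Since $\Gamma$ is coordinate-free, models can be shifted, and instances can be scaled by any positive rational. When we add a *copy* of an instance, its variables are fresh unless we say otherwise.

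**Definition 6.1 (Gadget, Gap, Shrinkable, Stretchable)**
A *gadget* is a satisfiable instance in which constraints from $\mathcal D$ fix all differences between starting points.

The language $\Gamma$ has a *gap* if, for some instance and variables $u,v$, the set of values of $v^--u^-$ in models has non-convex closure.

It is *shrinkable* if every gadget has models in which all durations are arbitrarily small. It is *stretchable* if every gadget has models in which all durations are arbitrarily large. □

Every satisfiable instance extends to a gadget, by fixing the differences found in a rational model.

We show that a gap gives hardness. A shrinkable language is clearly flat, so two cases remain: $\Gamma$ is stretchable, or it is neither shrinkable nor stretchable. The first lemma is a variant of known arguments (Dechter, Meiri and Pearl, 1991; Bodirsky et al., 2012).

**Lemma 6.2** If $\Gamma$ has a gap, then $SAT(\Gamma)$ is NP-hard.

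**Proof:** There are rationals $\alpha<\beta$ in the closure of the set of values of $v^--u^-$, with no value strictly between them. After scaling, $\beta-\alpha=10$. Put $m=(\alpha+\beta)/2$.

We reduce from 3-colourability. Take a variable $o$, and for each vertex a variable $a$ with $0\le a^--o^-\le2.5$. For each edge $ab$, add a copy of the instance with $u^-=a^-$ and $-4\le v^--b^--m\le4$.

In a model, $v^--a^--m$ lies outside $(-5,5)$, so $a^-$ and $b^-$ differ by at least 1. Hence $\lfloor a^--o^-\rfloor$ is a proper colouring.

Conversely, represent the colours by $0$, $1.2$ and $2.4$. For an edge with $b^->a^-$, use a model of the copy with $v^--u^-\in[\beta,\beta+0.2]$. For the other edges, use one with $v^--u^-\in[\alpha-0.2,\alpha]$. □

From now on, "$X$ has a relation of type $i$" means that some member of $X$, or its converse, has that type in Proposition 2.2. We may use this relation in constraints.

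**Lemma 6.3** Suppose that $\Gamma$ has no gap, and let $G$ be a gadget with variables $x,y$.

1. If $X$ has a relation of type 1 and $G$ has a model with $x\ \mathsf d^\smile\ y$, then $G$ extends to a gadget whose models all satisfy $x^+\le y^+$.
2. If $X$ has a relation of type 2 and $G$ has a model with $x\ \mathsf o\ y$, then $G$ extends to a gadget whose models all satisfy $x^+\ge y^+$.

**Proof:** Let $r$ be the relation. Add a variable $z$, with $y\,r\,z$ and $z\,r\,x$ for type 1, and with $x\,r\,z$ and $z\,r\,y$ for type 2.

In the given model, try both $z=\langle y^-,x^+\rangle$ and $z=\langle x^-,y^+\rangle$. For either choice, one of the two constrained pairs stands in $\mathsf s$. The other stands in $\mathsf f$ for type 1, and in $\mathsf f^\smile$ for type 2.

If $\mathsf s\notin r$, move $z^-$ slightly, turning $\mathsf s$ into $\mathsf o$ for type 1 and into $\mathsf d$ for type 2. In all cases this moves $z^-$ out of $[x^-,y^-]$. If the other basic relation is not in $r$, move $z^+$ slightly, turning $\mathsf f$ into $\mathsf o^\smile$, or $\mathsf f^\smile$ into $\mathsf d^\smile$.

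We obtain one model with $z^-\ge y^-$ and one with $z^-\le x^-$. Since there is no gap, some rational model has $x^-<z^-<y^-$. Fix this position of $z^-$. For type 1, $\mathsf d\notin r$ now gives $x^+\le z^+\le y^+$. For type 2, $r\cap(\prec\ \mathsf m\ \mathsf o)=\emptyset$ gives $x^+\ge z^+\ge y^+$. □

**Lemma 6.4** Suppose that $\Gamma$ is stretchable and has no gap, and that $X\not\subseteq\mathcal H$. Then $\Gamma$ is $B$-flat for the base $B$ of $S^*$, $S(\mathsf o^\smile)$ or $S(\mathsf d)$.

**Proof:** Say that a gadget *forces* a condition if, for some $N$, the condition holds in all models whose durations are all at least $N$. Every gadget forces all ending points to exceed all starting points. A forced condition stays forced in extensions.

Let $r$ be a relation of $X$ of type 1, 2 or 3. For type 1, let $\trianglelefteq$ be $\le$ and put $q=r^\smile$. Otherwise let $\trianglelefteq$ be $\ge$ and put $q=r$. We use two facts.

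(i) The constraints $x\,q\,y$ and $y^--x^-=t$, for rational $t>0$, form a gadget that forces $x^+\trianglelefteq y^+$.

(ii) Suppose that a gadget has a model in which $x^-<y^-<\min(x^+,y^+)$ and $x^+\trianglelefteq y^+$ fails. Then it extends to a gadget that forces $x^+\trianglelefteq y^+$.

Fact (i) is immediate from the three types. For types 1 and 2, (ii) is Lemma 6.3.

For type 3, the model in (ii) has $x\ \mathsf o\ y$. By (i) and stretchability, $r$ intersects $(\mathsf d^\smile\ \mathsf f^\smile)$. If $\mathsf d^\smile\in r$, choose $z$ with $x\ \mathsf d^\smile\ z$, and with $z\prec y$ or $z\ \mathsf m\ y$, whichever $r$ allows. Adding $x\,r\,z$ and $z\,r\,y$, and fixing $z^-$, forces $x^+\ge z^+\ge y^+$. If $\mathsf d^\smile\notin r$, choose $z$ with $y\ \mathsf f^\smile\ z$, and with $x\prec z$ or $x\ \mathsf m\ z$. Adding $x\,r\,z$ and $y\,r\,z$, and fixing $z^-$, forces $x^+=z^+=y^+$. This proves (ii).

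*Case 1: some gadget $E$ forces two variables with different starting points to end together.* Consider the models of $E$ whose durations exceed the corresponding bound $N$. The durations of the earlier variable form an unbounded semilinear set, so they include all large numbers. Thus, for any rational $t>0$, a scaled copy of $E$ can *link* any sufficiently long interval $u$ to $\langle u^-+t,u^+\rangle$. The link forces their ending points to agree.

Let $u,v$ be variables of a gadget that does not force $u^+\ge v^+$. It has models with $u^+<v^+$ in which all durations are arbitrarily large. Add variables $x,y$ with fixed starting points $x^-<y^-$, later than $u^-$ and $v^-$. Link $v$ to $x$ and $u$ to $y$ if $\trianglelefteq$ is $\le$, and the other way round if it is $\ge$. Now (ii) applies, and the extension forces $u^+\ge v^+$.

Do this for all ordered pairs of variables of the original gadget. Their ending points are then forced to be equal. By stretchability there is a model in which they are, and it is flat for the base of $S^*$.

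*Case 2: there is no such gadget.* By (i), $q$ then contains $\mathsf o$ if $\trianglelefteq$ is $\le$, and $\mathsf d^\smile$ if it is $\ge$.

Take a gadget and treat its pairs $x,y$ with $x^-<y^-$ in turn. The current gadget does not force $x^+=y^+$, so it has a model with $x^+\ne y^+$ and $y^-<\min(x^+,y^+)$. If $x^+\trianglelefteq y^+$ in that model, add $x\,q\,y$. Otherwise apply (ii). The final gadget forces $x^+\trianglelefteq y^+$ for all these pairs.

Restrict to models whose durations are all at least $N$, for large $N$. The order of the starting points is fixed, and all ending points come after them. So each Allen constraint reduces to a comparison of two ending points, and these models are the solutions of a set of Horn DLRs. For each of our pairs, this set is consistent with $x^+\ne y^+$. By Proposition 3.2, one model makes all the inequalities $x^+\trianglelefteq y^+$ strict. On the original variables, it is flat for the base of $S(\mathsf o^\smile)$ or $S(\mathsf d)$. □

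Suppose now that $\Gamma$ is neither shrinkable nor stretchable. Then one gadget says that *some* duration is large, and another says that *some* duration is small. We need to bound one *specified* duration. We cannot simply identify variables, since their starting points are fixed apart. Instead we overlay many scaled copies of the two gadgets and use the following theorem.

**Proposition 6.5 (Gallai)** For every finite $F\subseteq\mathbb Z^k$ and every number of colours, there is an $N$ such that each colouring of $\{1,\dots,N\}^k$ has a monochromatic subset $\nu+dF$ with $\nu\in\mathbb Z^k$ and $d\in\{1,\dots,N\}$.

**Proof:** See Graham, Rothschild and Spencer (1990). □

**Lemma 6.6** If $\Gamma$ is not shrinkable, there are a gadget $G$, a set $W$ of its variables and a $\delta>0$ with the following properties.

1. In every model, some variable of $W$ has duration at least $\delta$.
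2. For each proper subset of $W$, the durations of its variables can be made arbitrarily small together.
3. The set $P\subseteq\mathbb R^W$ of duration vectors of models has convex closure.

**Proof:** Suppose that some $r\in X$, or its converse, intersects $r_<$ but does not contain $\prec$. Put this relation on $x,y$, fix $y^--x^-=1$ and take $W=\{x\}$. Then $P$ is $\{1\}$, $(1,\infty)$ or $[1,\infty)$.

Otherwise take a gadget showing that $\Gamma$ is not shrinkable, and delete its $X$-constraints between variables with different starting points. Sufficiently short intervals satisfy the deleted constraints. So the remaining gadget $G$ still has no models with all durations arbitrarily small. Let $W$ be a minimal set for which property 1 holds with some $\delta>0$. This gives property 2.

The remaining $X$-constraints only compare ending points, so $G$ is equivalent to a set of Horn DLRs. Property 3 follows from Proposition 3.2. □

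In the same way, if $\Gamma$ is not stretchable, we fix a gadget $G'$, a minimal set $\{y_0,\dots,y_m\}$ of its variables and a constant $C$ such that every model has $|y_j|\le C$ for some $j$. By minimality, $y_1,\dots,y_m$ can be made arbitrarily long together.

The next lemma moves the lower bound onto intervals that can be almost identical.

**Lemma 6.7** Suppose that $\Gamma$ is neither shrinkable nor stretchable. Then there are integers $\mu_1,\dots,\mu_n$ and a $\delta'>0$ such that, for every sufficiently small rational $\theta>0$, some instance $J_\theta$ has variables $w_1,\dots,w_n$ with the following properties.

1. In some model, all $w_j$ start together and $|w_j|=1+\theta\mu_j$.
2. In every model, $|w_j|\ge\delta'$ for some $j$.

**Proof:** Take $G,W,\delta,P$ from Lemma 6.6. Shift $G$ so that some variable of $W$ starts at $0$. Let $W_0$ be the set of variables of $W$ that start at $0$. Let $x_1,\dots,x_k$ be the others, with starting points $a_1,\dots,a_k\ne0$.

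*Models of $G$ near a boundary point.* The closure $\overline P$ is a polyhedron, so its projections are closed. By properties 1 and 2 of Lemma 6.6, it therefore meets every coordinate axis at a positive point. A convex combination of the points on the axes of $W_0$ gives a rational $p\in\overline P$ which has one common value $c>0$ on $W_0$ and is $0$ elsewhere. Put
$$T=\{v\mid p+\theta v\in P\text{ for all small }\theta>0\}.$$
Since $P$ is semilinear, $T$ is a nonempty semilinear cone, and $P$ agrees with $p+T$ near $p$. By convexity, $\overline T$ is convex and contains $\overline P-p$. So the projection of $\overline T$ to the coordinates $x_1,\dots,x_k$ contains the non-negative orthant. Hence the projection of $T$ contains all positive vectors outside finitely many hyperplanes.

If $k=0$, take $G$ itself and a rational $v\in T$, and go to the last paragraph of the proof. So let $k\ge1$.

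*The instance.* Scale $G'$ so that it has a rational model in which each $y_j$ has an integer starting point $b_j$. Let $\ell_j$ be the duration of $y_j$ in that model. Let $F$ consist of $0$ and all vectors $b_je_i$, where $e_1,\dots,e_k$ are the unit vectors. Take $N$ from Proposition 6.5 for $F$ and $k$ colours, and put
$$\Lambda=\{d\ell_j\mid1\le d\le N,\ 0\le j\le m\}.$$
Choose positive rationals $\varepsilon_1,\dots,\varepsilon_k$ so that, for every $\lambda\in\Lambda^k$, the vector $(\varepsilon_1\lambda_1,\dots,\varepsilon_k\lambda_k)$ avoids the exceptional hyperplanes. This vector is then the projection of a rational $v_\lambda\in T$. For $\nu\in\{1,\dots,N\}^k$ put
$$t(\nu)=1+\theta\sum_{i=1}^k\varepsilon_i\nu_i/a_i .$$

For each $i$, $\nu$ and $\ell\in\Lambda$, introduce a variable $x(i,\nu,\ell)$. Its *intended* value starts at $a_it(\nu)$ and has duration $\theta\varepsilon_i\ell$. We add two kinds of constraints.

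(a) For each $\nu$ and each $\lambda\in\Lambda^k$, add a copy of $G$ scaled by $t(\nu)$, in which $x_i$ is the variable $x(i,\nu,\lambda_i)$ for $i=1,\dots,k$.

(b) For each $i$, and each $\nu$ and $1\le d\le N$ with $\nu+dF\subseteq\{1,\dots,N\}^k$, add a copy of $G'$ scaled by $\theta\varepsilon_id$, in which $y_j$ is the variable $x(i,\nu+db_je_i,d\ell_j)$ for $j=0,\dots,m$.

*The intended values extend to a model.* For small $\theta$, the vector $t(\nu)p+\theta v_\lambda$ lies in $t(\nu)P$. This satisfies the copy in (a), with its $W_0$-variables starting at $0$. Their durations have the form $c+\theta\mu$, where $\mu$ is rational and independent of $\theta$. In (b), the intended value of $y_j$ starts at $a_it(\nu)+\theta\varepsilon_id\,b_j$ and has duration $\theta\varepsilon_id\,\ell_j$. These are the values in a scaled and shifted model of $G'$.

*The lower bound.* Let $\theta$ be so small that $t(\nu)\ge1/2$ and $\theta\varepsilon_iNC<\delta/2$ for all $\nu$ and $i$. Suppose that in some model all copies of $W_0$-variables are shorter than $\delta/2$.

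For each $\nu$ there is an $i$ such that all the variables $x(i,\nu,\ell)$, $\ell\in\Lambda$, have duration at least $\delta/2$. Otherwise we could pick a shorter one for every $i$, and a copy in (a) would be violated. Colour $\nu$ with such an $i$. Some set $\nu+dF$ is monochromatic, say with colour $i$. In the corresponding copy in (b), all $y_j$ have duration at least $\delta/2>\theta\varepsilon_idC$, which is impossible.

Finally, let $w_1,\dots,w_n$ be the copies of the $W_0$-variables. Scale the instance by $1/c$, and rescale the parameter $\theta$ to make the $\mu_j$ integers. □

**Lemma 6.8** Suppose that $\Gamma$ is neither shrinkable nor stretchable. Then for all rationals $\ell,\eta>0$, some instance with a variable $x$ allows $|x|=\ell$ and implies $\ell-\eta<|x|<\ell+\eta$.

**Proof:** We first find a satisfiable instance that implies $|y_0|\le C$. If $m=0$, then $G'$ is one. So let $m\ge1$.

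Fix the starting points of $G'$. One of the finitely many convex pieces of its set of models has all of $|y_1|,\dots,|y_m|$ unbounded. No duration decreases along a recession direction of this piece. Adding suitable recession directions therefore gives a rational ray of models $M(s)$, $s\ge0$, on which
$$|y_i|=c_i+su_i,\qquad u_1,\dots,u_m>0.$$
For large $s$ we must have $|y_0|\le C$. So $y_0$ is constant along the ray.

Take $N$ from Proposition 6.5 for $F=\{0,\mu_1,\dots,\mu_n\}\subseteq\mathbb Z$ and $m$ colours, and let $K$ be a large integer. Take copies $G'_1,\dots,G'_N$ of $G'$ that share only $y_0$, and assign the model $M(K+\nu)$ to $G'_\nu$.

Consider any $i\ge1$, $\nu$ and $1\le d\le N$ with $\nu+dF\subseteq\{1,\dots,N\}$. The variables $y_i$ of the copies numbered $\nu+d\mu_j$ start together, and their durations are $L(1+\theta\mu_j)$, where
$$L=c_i+(K+\nu)u_i,\qquad\theta=du_i/L.$$
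For large $K$, all these $\theta$ are small enough for Lemma 6.7, and all these $L$ satisfy $\delta'L>C$. For each such $i,\nu,d$, attach a copy of $J_\theta$ scaled by $L$, with these variables as its $w_j$. The instance remains satisfiable.

Suppose that a model has $|y_0|>C$. Then each copy $G'_\nu$ has some $i\ge1$ with $|y_i|\le C$. Colour $\nu$ with this $i$. A monochromatic set $\nu+dF$ gives a copy of $J_\theta$ in which all $|w_j|\le C<\delta'L$, a contradiction. So $|y_0|\le C$ in all models.

Choose a rational attainable value of $|y_0|$ whose ratio to the supremum is close to 1, and scale this value to $\ell$. This gives an instance that allows $|x|=\ell$ and implies $|x|<\ell+\eta$.

Next take $G$ and $W$ from Lemma 6.6, and choose $w\in W$. Take a rational model in which the other variables of $W$ are shorter than $\delta/2$. Attach to each of them an instance that allows its duration and keeps it below $\delta$. The result is satisfiable and implies $|w|\ge\delta$. Scaling as before, now near the infimum, gives an instance that allows $|x|=\ell$ and implies $|x|>\ell-\eta$. Join the two instances at $x$. □

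**Lemma 6.9** If $\Gamma$ has no gap and is neither shrinkable nor stretchable, then $X\subseteq\mathcal H$.

**Proof:** By Lemma 6.8, there is a gadget whose models all have $x\ \mathsf d^\smile\ y$, and one whose models all have $x\ \mathsf o\ y$. So Lemma 6.3 excludes types 1 and 2.

Suppose that $X$ has a relation $r$ of type 3. Choose rational intervals that stand in a basic relation from $r$ other than $\prec$ and $\mathsf m$, and let $\ell,\ell'$ be their durations. Impose $x\,r\,y$, and use Lemma 6.8 to confine $|x|$ and $|y|$ near $\ell$ and $\ell'$.

Put $\tau=x^--y^-$. Then $x\ \mathsf o\ y$ holds exactly when
$$-|x|<\tau<\min(0,|y|-|x|).$$
Since $r$ intersects $(\prec\ \mathsf m)$, some model has $\tau\le-\ell$. The chosen intervals give a model with $\tau\ge\min(0,\ell'-\ell)$. For small $\eta$, an open interval of values between these is excluded, because $\mathsf o\notin r$. This is a gap, a contradiction. □

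**Proof of Theorem 3.7:** The two listed cases are in P by Proposition 3.2 and Lemma 4.1.

Suppose that $X\not\subseteq\mathcal H$ and that $\Gamma$ has no gap. By Lemma 6.9, $\Gamma$ is shrinkable or stretchable. If it is shrinkable, it is flat for the base of $S(\succ)$. If it is stretchable, Lemma 6.4 applies. So outside the listed cases there is a gap, and Lemma 6.2 gives hardness.

In the flat case, let $c\in r\in X$. Impose $x\,r\,y$, and fix $y^--x^-$ as in a pair of intervals standing in $c$. If $c$ is outside the base, a flat model has $x\,\rho(c)\,y$. Otherwise $\rho(c)=c$. So $\rho(r)\subseteq r$, and $X$ is contained in the algebra.

Finally, adding Horn DLRs on starting points preserves hardness and the first tractable case. It also preserves flatness. Given a rational model, replace these DLRs by constraints fixing its differences of starting points, take a flat model, and shift it back to the original starting points. □

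## 7. Tractable Linear Inequalities

We now make Theorem 3.6 explicit for linear inequalities whose right-hand sides are part of the input.

**Definition 7.1 (Form, Component, Reduced)**
A *form* is an expression $\varphi=\lambda_1(x_1)+\dots+\lambda_k(x_k)$. Its *components* are the nonzero rational functionals $\lambda_i(x)=p_ix^-+q_ix^+$. Put $\bar\varphi=\lambda_1+\dots+\lambda_k$, and call $\bar\varphi(1,1)$ the *weight* of $\varphi$.

For a finite set $\Phi$ of forms, $\Delta_\Phi$ is the language of all relations $\varphi\le c$ with $\varphi\in\Phi$ and $c\in\mathbb Q$. The set $\Phi$ is *reduced* if all weights are zero, or if weights of both signs occur. □

If $\Phi$ is not reduced, one shift satisfies all constraints of nonzero weight. These forms can therefore be deleted without affecting flatness.

Call the functional $x^-+\kappa x^+$ *admissible* for $S^*$ if $\kappa=0$, for $S(\mathsf d)$ if $\kappa\ge0$, and for $S(\mathsf o^\smile)$ if $\kappa\le0$. No functional is admissible for $A_1,\dots,A_4$ or $A_\equiv$.

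**Theorem 7.2** Let $\Phi$ be a finite reduced set of forms. The language $S(\succ)\cup\Delta_\Phi$ is flat for the base of $S(\succ)$ iff

- (a1) every component has a non-negative coefficient of $x^+$, or
- (a2) some $w\in\mathbb R^2$ with $0<w^-\le w^+$ or $w^-\le w^+<0$ satisfies $\lambda(w)\le0$ for every component $\lambda$.

Let $\mathcal S$ be one of $S(\mathsf d)$, $S(\mathsf o^\smile)$, $S^*$, $A_1,\dots,A_4$, $A_\equiv$. The language $\mathcal S\cup\Delta_\Phi$ is flat for the base of $\mathcal S$ iff

- (b1) every component is a positive multiple of the duration, or
- (b2) some interval $w$ satisfies $\bar\varphi(w)\le0$ for all $\varphi\in\Phi$, and the components of the forms with $\bar\varphi(w)=0$, if there are any, are multiples of one admissible functional.

The problem is in P in these cases and NP-complete otherwise. The remaining eight algebras are obtained by reversing time.

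**Proof:** The complexity statement follows from Theorem 3.6.

*Sufficiency.* We transform a model so that each basic relation $c$ becomes $\rho(c)$ and no form increases.

For (a1), use the map of Example 3.8. For (a2), add $K_jw$ to all intervals that have the $j$-th smallest starting point. The $K_j$ are large, and increase rapidly with $j$ if $w^->0$, or decrease rapidly if $w^+<0$.

For (b2), first map the intervals to points of the plane whose two coordinates are ordered as $\rho$ prescribes. With $K$ large, use:

- $(x^-,0)$ for $S^*$;
- $(x^-,x^+-Kx^-)$ for $S(\mathsf d)$ and $(x^-,x^++Kx^-)$ for $S(\mathsf o^\smile)$, if $\kappa=0$ or no functional is needed;
- $x+Kx^-\cdot(1,-1/\kappa)$ if $\kappa\ne0$;
- $(0,\text{lexicographic rank of }x)$ for $A_i$, and $(0,0)$ for $A_\equiv$.

These maps preserve the admissible functional. Then add one large multiple of $w$ to all the points. All ending points now exceed all starting points, so the basic relations are the required ones. Forms with $\bar\varphi(w)=0$ are unchanged, and the others decrease.

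For (b1), do the same with $w=\langle0,1\rangle$, and scale the result down until no duration has increased.

*Necessity.* Let $F$ be a finite set of rational intervals. Impose $(c\ \rho(c))$ on each pair standing in $c$, and bound each form on each tuple by its actual value. A flat model is a map $h$ on $F$ that turns each $c$ into $\rho(c)$ and satisfies
$$\varphi(hx_1,\dots,hx_k)\le\varphi(x_1,\dots,x_k).$$
Putting $y$ in the position of a component $\lambda$, and $x$ in all other positions, gives
$$\lambda(hy-y)-\lambda(hx-x)\le-\bar\varphi(hx-x).\tag{1}$$

Consider $S(\succ)$, and suppose that a component $\lambda$ of some $\varphi$ has a negative coefficient of $x^+$. Let $F$ consist of $x_j=\langle j/N,j/N+1\rangle$ and $y_j=\langle j/N,j/N+R\rangle$ for $1\le j\le N$, where $R>1$.

Suppose that $|hy_j|\le1$. Since $hx_j\ \mathsf s\ hy_j$, also $|hx_j|\le1$. If weights of both signs occur, the inequalities for $x_j$ bound the common starting point independently of $N$ and $R$. If all weights are zero, this point does not affect any form. In both cases $\varphi$ is bounded on tuples made of $hx_j$ and $hy_j$. But with $y_j$ in the position of $\lambda$ and $x_j$ elsewhere, $\varphi$ tends to $-\infty$ with $R$. So for one large $R$, independent of $N$, all $|hy_j|$ exceed 1.

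The $hy_j$ are $N$ pairwise disjoint intervals on which all forms are bounded above independently of $N$. Scale them down until the shortest has duration 1. Its position is bounded if weights of both signs occur, and otherwise we shift it to $\langle0,1\rangle$. Substituting it for all arguments but one, we get a constant $C$, independent of $N$, such that all $N$ intervals lie in the polyhedron
$$\{v\mid v^-\le v^+,\ \lambda(v)\le C\text{ for all components }\lambda\}.$$
As $N$ is arbitrary, $v^-$ is unbounded above or $v^+$ is unbounded below on this polyhedron. A recession direction gives (a2).

Now consider the other algebras. Choose $w$ in the relative interior of the cone defined by $w^-\le w^+$ and all the inequalities $\bar\varphi(w)\le0$. Call $\varphi$ *tight* if $\bar\varphi(w)=0$. By Farkas' lemma, there are $\mu_\varphi>0$ with
$$\sum_{\varphi\text{ tight}}\mu_\varphi\,\bar\varphi(v)=\mu\,(v^+-v^-)\quad\text{for all }v,\tag{2}$$
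where $\mu=0$ if $w^-<w^+$, and $\mu>0$ if $w^-=w^+$.

Suppose that $w^-<w^+$. Each $\bar\varphi(hx-x)$ is at most 0, so by (2) it equals 0 for tight $\varphi$. By (1) and symmetry, $\lambda(hy-hx)=\lambda(y-x)$ for every component $\lambda$ of a tight form. Let $F$ contain a pair in $\mathsf o$ and a pair in $\mathsf d$. For each such $\lambda$, let it also contain two distinct intervals on which $\lambda$ agrees, and two on which it differs.

If two of these components were independent, $h$ would preserve the order of starting points and the order of ending points. No base allows this for both the $\mathsf o$-pair and the $\mathsf d$-pair. So all of them are multiples of one functional $g$. If there are any, then $h$ is not constant, and $\mathcal S\ne A_\equiv$. There are three possibilities.

- $g=x^+$. Then $h$ keeps equal ending points equal and distinct ones distinct. None of the algebras allows this.
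- $g=x^-$. Then $h$ keeps distinct starting points distinct, which excludes $A_1,\dots,A_4$.
- $g=x^-+\kappa x^+$ with $\kappa\ne0$. Two distinct intervals with equal $g$ have distinct images with equal $g$. These images differ in both endpoints, and one lies inside the other exactly when $\kappa>0$.

So $g$ is admissible, and (b2) holds.

Suppose finally that $w^-=w^+$. Since $\Phi$ is reduced, all forms are tight. By (2), $|hx|\le|x|$, and $-\bar\varphi(hx-x)\le C|x|$ for a constant $C$.

Take $x$ and $y$ of duration 1. Their images intersect and have duration at most 1. So (1) bounds $\lambda(x-y)$ from above, wherever $x$ and $y$ lie. Hence each component has the form $\lambda(x)=\gamma|x|$.

If $\gamma<0$, then (1) with $|x|=1$ gives $|hy|\ge|y|-C'$ for a constant $C'$. Take $x\prec y\prec z$ with $|x|=|z|=1$ and $y$ very long. Each endpoint of $hy$ lies between the corresponding endpoints of $hx$ and $hz$, and these two intervals intersect. So $|hy|\le2$, a contradiction. Thus (b1) holds. □

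**Example 7.3** The nine algebras that Drakengren and Jonsson (1997) left without metric time are $A_1,\dots,A_4$, their mirror images and $A_\equiv$. By (b2) with $w=\langle-1,1\rangle$, each of them admits all of the following together:
$$x^-\le c,\qquad x^+\ge c,\qquad|x|\ge c,\qquad y^--x^+\le c,\qquad|x|\le2|y|+c.$$
By (b1), each also admits the bounds $|x|\le c$ on their own. With both $|x|\le c$ and $|x|\ge c$, each becomes NP-complete.

By (a1), $S(\succ)$ admits all non-strict linear inequalities on starting points together with deadlines $x^+\le c$, maximal durations $|x|\le c$ and minimal delays $y^--x^+\ge c$. □

## 8. Discussion

Theorem 3.6 assumes a maximal subclass, and Theorem 3.7 assumes a coordinate-free language. Without these assumptions the problem is of a different kind.

**Proposition 8.1** Let $r=(\prec\ \mathsf m\ \mathsf f^\smile\ \mathsf d^\smile)$. Every constraint satisfaction problem with a finite domain and finitely many relations is polynomial-time equivalent to $SAT(\{r\}\cup\mathcal D\cup\Delta)$ for some finite set $\Delta$ of Horn relations.

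**Proof:** Let the domain be $\{1,\dots,n\}$. For $1\le i<n$, put the unary relation $x=\langle i,i+1\rangle$ into $\Delta$, and call a variable in this relation an *$i$-hole*. For each relation $R$ of the problem, put into $\Delta$ the Horn relation $\hat R$ defined by
$$\bigwedge_j\,(x_j^-=0\wedge1\le x_j^+\le n)\ \wedge\ \bigwedge_{a\notin R}\ \bigvee_jx_j^+\ne a_j,$$
where $a$ ranges over tuples from the domain. Call its arguments *data variables*. For a data variable $x$ and an $i$-hole $y$, the constraint $x\,r\,y$ says that $x^+\notin(i,i+1)$. Imposing this for all $i$ makes $x^+$ an integer, which gives one reduction.

For the other, first check the linear conditions on starting points, including the inequalities $x^-<y^-$ implied by $r$. Check the constraints between holes directly. Variables that are neither holes nor data can be made so short that their $r$-constraints hold. A data variable that, for some $i$, is related to no $i$-hole can end at a non-integer. This satisfies every constraint $\hat R$ in which it occurs, so we delete those constraints. What remains is an instance of the finite problem. □

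So a classification of all combinations of Allen relations with Horn relations would contain the finite-domain dichotomy theorem (Bulatov, 2017; Zhuk, 2020). Applying the proposition to 2-colourability gives a tractable language that is not flat, although $r\notin\mathcal H$.

Two questions remain open. Theorem 7.2 makes flatness decidable for inequalities with free right-hand sides, but we do not know whether it is decidable for a maximal subclass with an arbitrary finite set of Horn relations. We also do not know whether a dichotomy holds in Theorem 3.7 under shift invariance alone, since Lemmas 6.7 and 6.8 depend on scaling.

## 9. Conclusions

We have classified all Horn DLR extensions of the maximal tractable subclasses of Allen's algebra. We have also classified all combinations of an arbitrary subclass with a coordinate-free Horn DLR language containing the difference constraints on starting points. In both settings, a language that goes beyond ORD-Horn is NP-complete unless it is flat, and a flat language is decided by a single Horn DLR satisfiability test.

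## References

Allen, J. F. (1983). Maintaining knowledge about temporal intervals. *Communications of the ACM*, 26(11), 832–843.

Bodirsky, M., Jonsson, P., Martin, B., Mottet, A., and Semanišinová, Ž. (2024). Complexity classification transfer for CSPs via algebraic products. *SIAM Journal on Computing*, 53(5). arXiv:2211.03340.

Bodirsky, M., Jonsson, P., and von Oertzen, T. (2012). Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science*, 8(4).

Bulatov, A. (2017). A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS 2017*.

Dechter, R., Meiri, I., and Pearl, J. (1991). Temporal constraint networks. *Artificial Intelligence*, 49, 61–95.

Drakengren, T., and Jonsson, P. (1997). Eight maximal tractable subclasses of Allen's algebra with metric time. *Journal of Artificial Intelligence Research*, 7, 25–45.

Graham, R. L., Rothschild, B. L., and Spencer, J. H. (1990). *Ramsey Theory*, second edition. Wiley.

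Jonsson, P., and Bäckström, C. (1998). A unifying approach to temporal constraint reasoning. *Artificial Intelligence*, 102(1), 143–155.

Jonsson, P., Lagerkvist, V., and Osipov, G. (2024). CSPs with few alien constraints. In *Proceedings of CP 2024*. arXiv:2408.12909.

Koubarakis, M. (2001). Tractable disjunctions of linear constraints: basic results and applications to temporal reasoning. *Theoretical Computer Science*, 266, 311–339.

Krokhin, A., Jeavons, P., and Jonsson, P. (2003). Reasoning about temporal relations: the tractable subalgebras of Allen's interval algebra. *Journal of the ACM*, 50(5), 591–640.

Krokhin, A., Jeavons, P., and Jonsson, P. (2004). Constraint satisfaction problems on intervals and lengths. *SIAM Journal on Discrete Mathematics*, 17(3), 453–477.

Nebel, B., and Bürckert, H.-J. (1995). Reasoning about temporal relations: a maximal tractable subclass of Allen's interval algebra. *Journal of the ACM*, 42(1), 43–66.

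Opatrny, J. (1979). Total ordering problem. *SIAM Journal on Computing*, 8(1), 111–114.

Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5).
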